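\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\br}{\mathsf{br}}
\newcommand{\lc}{\mathsf{lc}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}

\title{The Black-Box Minimax Cost of Multilevel Estimation\\ of Normalizing Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines the worst-case cost of estimating a ratio of normalizing constants, to relative error $\varepsilon$, from a hierarchy of discretized densities with weak, variance and cost rates $\alpha,\beta,\zeta$, where $2\alpha\geq\beta$. An algorithm may evaluate the densities, and may sample exactly from any log-concave function of the log-densities, which includes all tempered distributions. Either operation costs one solve at the finest level involved. In this model the bounds of Del Moral, Jasra, Law and Zhou can be improved by one logarithmic factor and no more. Our main concern is the size $R$ of the log-density increments, which their bounds leave in the constant. Without intermediate distributions the cost is at least exponential in $R$. With them, and for $\beta=2\alpha>\zeta$, a new critical point appears at $\beta=2\zeta$: the cost has order $R\varepsilon^{-2}$ above it, $R\log^2(2R)\,\varepsilon^{-2}$ at it and $R^{2\zeta/\beta}\varepsilon^{-2}$ below it. For finite hierarchies with arbitrary costs we find the exact minimax constant, in the limit of large increments and small error. It is attained by annealing the increments concurrently, with staggered starts. In general no algorithm that bridges one level at a time attains it.
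\end{abstract}

\section{Introduction}

In a Bayesian inverse problem governed by a differential equation, the likelihood is available only through numerical approximations, and the more accurate ones are more expensive. One therefore works with a sequence of probability measures
$$
\eta_l(du)=\frac{\kappa_l(u)}{Z_l}\,du,\qquad Z_l=\int_E\kappa_l(u)\,du,\qquad l\geq 0,
$$
attached to mesh widths $h_l\downarrow0$. Model comparison calls for the ratio $Z_\infty/Z_0$.

Multilevel Monte Carlo \cite{giles,heinrich} saves work by taking most of the samples at coarse levels, and it was combined with sequential Monte Carlo (SMC) in \cite{beskos}. Del Moral, Jasra, Law and Zhou \cite{djlz} applied the resulting sampler to normalizing constants. Suppose that the bias at level $l$ is $\cO(h_l^\alpha)$, that $\|\kappa_l/\kappa_{l-1}-1\|_\infty^2=\cO(h_l^\beta)$, and that an evaluation costs $\cO(h_l^{-\zeta})$, with $2\alpha\geq\max\{\beta,\zeta\}$. Under boundedness and mixing assumptions, they reach a relative mean square error (MSE) of order $\varepsilon^2$ for a cost of order
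\begin{equation}\label{eq:source}
\varepsilon^{-2}|\log\varepsilon|,\qquad
\varepsilon^{-2}|\log\varepsilon|^3,\qquad
\varepsilon^{-2-(\zeta-\beta)/\alpha}|\log\varepsilon|,
\end{equation}
according as $\beta>\zeta$, $\beta=\zeta$ or $\beta<\zeta$.

The constants in \eqref{eq:source} depend on how far apart the levels are. Let $Rh_l^{\beta/2}$ bound the oscillation of $\log(\kappa_l/\kappa_{l-1})$. In an inverse problem with Gaussian noise, $R$ is proportional to the inverse of the noise variance. For bounded $R$, importance sampling from $\eta_0$ already has bounded weights, so the case for a sequential method rests on large $R$. To know how far \eqref{eq:source} can be improved, one should therefore find the best cost as a function of both $\varepsilon$ and $R$.

For large $R$ it is usual to insert intermediate distributions. Koutsourelakis \cite{kouts} bridges geometrically between consecutive levels, and Latz, Papaioannou and Ullmann \cite{latz} choose adaptively between such bridges and tempering steps. Annealing paths and schedules with a single cost per sample are studied in \cite{gelman,grosse,syed,patel}. As for lower bounds, multilevel methods are known to be optimal, or nearly so, for several integration problems \cite{creutzig,hs}. For one Hamiltonian and an oracle that returns the energy of a Gibbs sample, Kolmogorov \cite{kolmogorov} proved a lower bound that is linear in the log partition ratio. Guo, Liu, Yang, Yin and Zhang \cite{guo} sharpened it to the optimal order over a wide range of parameters. Micaletto \cite{micaletto} bounds the error of estimators that see only a fixed set of draws, in terms of the overlaps of the sampled distributions. These last three results hold up to constant factors, give every sample the same cost, and do not allow evaluations at chosen points.

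In this article we consider adaptive randomized algorithms that may evaluate the densities anywhere and may sample exactly from any log-concave function of the log-densities. The cost is the worst case over all hierarchies with prescribed bounds on the increments, with no smoothness in $u$ assumed. We obtain three results.
\begin{itemize}
\item For a finite hierarchy with arbitrary costs we find the exact minimax constant, in the limit of large increments and small error (Theorem \ref{theo:exact}). It is determined by a convex minorant of the costs. An optimal schedule switches the increments on at different times and completes them all at the same time. We also find the exact constant for algorithms confined to bridges between consecutive levels.
\item For geometric hierarchies with $2\alpha\geq\beta$ we find the order of the minimax cost, uniformly in $R\geq1$ and small $\varepsilon$ (Theorem \ref{theo:order}). For fixed $R$ it is \eqref{eq:source} divided by $|\log\varepsilon|$. For $\beta=2\alpha$ the dependence on $R$ changes at $\beta=2\zeta$. The rates verified for the elliptic example of \cite{djlz} lie exactly at this point. For these rates the minimax cost is asymptotic to $\frac12R(\log_2R)^2\varepsilon^{-2}$ as $R\to\infty$ and $\varepsilon\to0$, and bridging between consecutive levels costs twice as much.
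\item An algorithm whose only samplers are those of the $\eta_l$, as in \cite{djlz}, has a worst-case cost at least exponential in $R$ (Theorem \ref{theo:lev}).
\end{itemize}

Several of our tools are borrowed. The estimator is annealed importance sampling \cite{jarzynski,neal} with one particle, a regime analysed in \cite{patel}. The telescoping of divergences along a uniform geometric path is known \cite{grosse}, and a related argument appears in \cite{guo}. Our observation is that it persists when correlated increments move at different speeds. The lower bounds tilt a reference problem by a function with a large mean shift and a uniformly small variance, as in \cite{guo,micaletto}, and they hide the problem in random cells, as in \cite{ge}. Theorem \ref{theo:lev} is in the spirit of the overlap bound of \cite{micaletto}, to which it adds adaptivity and evaluations.

Section \ref{sec:est} defines the model of computation and the estimator. Section \ref{sec:theory} states the theorems and derives the costs. Section \ref{sec:example} constructs the hierarchies behind the lower bounds. The theorems are proved in the appendix.

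\section{Estimation}\label{sec:est}

\subsection{Notations}

We take $E=[0,1]$ with Lebesgue measure $du$. The upper bounds do not use this choice. We write $\mu(f)=\int f\,d\mu$ and $\osc(f)=\sup f-\inf f$. A \emph{hierarchy} is a sequence $(\kappa_l)_{l\geq0}$ with each $\log\kappa_l$ bounded and measurable. Set
$$
H_0=\log\kappa_0,\qquad H_l=\log(\kappa_l/\kappa_{l-1}),\qquad \gamma_l=Z_l/Z_0 .
$$
Given non-negative numbers $r_l,b_l$ with $\sum_l b_l<\infty$, let $\cK$ be the class of hierarchies such that
\begin{equation}\label{eq:class}
\osc(H_l)\leq r_l,\qquad |\log(Z_l/Z_{l-1})|\leq b_l,\qquad l\geq1 .
\end{equation}
The quantity to be estimated is $\gamma_\infty=\lim_l\gamma_l$. Throughout,
$$
v_l=\min\{r_l,r_l^2\}.
$$

\subsection{Algorithms}

Fix costs $0<C_0\leq C_1\leq\cdots$. A \emph{query at level $k$} costs $C_k$ and returns a point $u$ together with $\kappa_0(u),\dots,\kappa_k(u)$. In an \emph{evaluation}, the algorithm chooses $u$. In a \emph{draw}, it chooses a weight $w:\bbR^{k+1}\to(0,\infty)$, and $u$ is sampled afresh from the density proportional to $w(H_0(u),\dots,H_k(u))$. We consider three nested families of weights.
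\begin{itemize}
\item[$\lev$:] A draw at level $k$ comes from $\eta_k$.
\item[$\br$:] A draw at level $k\geq1$ has density proportional to $\kappa_{k-1}^{1-t}\kappa_k^t$, for a chosen $t\in[0,1]$. A draw at level $0$ comes from $\eta_0$.
\item[$\lc$:] Any $w=e^{-V}$ with $V:\bbR^{k+1}\to\bbR$ convex may be used.
\end{itemize}
The family $\lc$ contains every product $\prod_{l\leq k}\kappa_l^{t_l}$ with real exponents, and hence all the distributions used in \cite{kouts,latz}. No convexity in $u$ is involved.

An algorithm knows the numbers $r_l,b_l,C_l$. It selects its queries, its stopping time and its output $\widehat\gamma$ by measurable rules, from a random seed and the previous answers. For $\mathsf{x}\in\{\lev,\br,\lc\}$, let $\COST_{\mathsf x}(\varepsilon)$ be the infimum of $\sup_{\cK}\bbE[\text{total cost}]$ over the algorithms that use evaluations and draws from $\mathsf x$ and satisfy
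$$
\sup_{\cK}\ \bbE\Big[\Big(\frac{\widehat\gamma}{\gamma_\infty}-1\Big)^2\Big]\leq\varepsilon^2 .
$$
Clearly $\COST_\lc\leq\COST_\br\leq\COST_\lev$. An exact sampler is a Markov kernel that satisfies the mixing assumption of \cite{djlz}. Our lower bounds therefore apply to any method that treats its kernels as black boxes and is guaranteed under that assumption. With exact samplers as kernels, the two estimators analysed in \cite{djlz} belong to $\lev$.

\subsection{Normalizing Constant}

A \emph{schedule} for levels $1,\dots,L$ is a list of non-empty integer intervals $I_1,\dots,I_L$ with union $\{0,\dots,n-1\}$. Write $m_l=|I_l|$. The increment $H_l$ is switched on at constant speed during $I_l$. That is, with $t_l(p)=|I_l\cap[0,p)|/m_l$, we define
$$
\pi_p(du)\propto\exp\Big(\sum_{l=1}^Lt_l(p)H_l(u)\Big)\eta_0(du),\qquad
\Delta_p=\sum_{l:\,p\in I_l}\frac{H_l}{m_l},
$$
so that $\pi_0=\eta_0$ and $\pi_n=\eta_L$. Let $M_p$ be a Markov kernel with $\pi_pM_p=\pi_p$. Sample $U_0\sim\eta_0$ and $U_p\sim M_p(U_{p-1},\cdot)$ for $1\leq p<n$, and return
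\begin{equation}\label{eq:est}
\widehat\gamma_L=\exp\Big(\sum_{p=0}^{n-1}\Delta_p(U_p)\Big).
\end{equation}
Step $p$ is charged $C_k$, where $k$ is the largest level with $t_k(p+1)>0$. If $M_p(u,\cdot)=\pi_p$, this step is one draw at level $k$. We use two kinds of schedule.
\begin{itemize}
\item In a \emph{sequential} schedule, $I_1,\dots,I_L$ are disjoint and follow one another in this order. The draws belong to $\br$.
\item In a \emph{staggered} schedule, $n=m_1\geq\dots\geq m_L$ and $I_l$ consists of the last $m_l$ steps. The draws belong to $\lc$.
\end{itemize}
A draw at an expensive level also reveals the cheaper increments. The staggered schedule puts this information to use.

\section{Theory}\label{sec:theory}

\subsection{Relative Variance Bound}

The following condition is weaker than the two-sided mixing condition of \cite{djlz}. Exact draws correspond to $\rho=1$.

\begin{hypA}\label{hyp:mix}
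There is a $\rho\in(0,1]$ such that $M_p(u,\cdot)\geq\rho\,\pi_p$ for all $p$ and $u$.
\end{hypA}

\begin{theorem}\label{theo:var}
Assume (A\ref{hyp:mix}). For a given schedule, set
$$
\omega=\max_p\sum_{l:\,p\in I_l}\frac{r_l}{m_l},\qquad \lambda=(1-\rho)e^{4\omega},
$$
and suppose that $\lambda<1$. Let $\bar v_l=v_l$ if $I_l$ meets no other interval, and $\bar v_l=r_l$ otherwise. Then for every hierarchy in $\cK$ we have $\bbE[\widehat\gamma_L]=\gamma_L$ and
$$
\bbE\Big[\Big(\frac{\widehat\gamma_L}{\gamma_L}-1\Big)^2\Big]\leq
\exp\Big(e^{2\omega}\,\frac{1+\lambda}{1-\lambda}\sum_{l=1}^L\frac{\bar v_l}{m_l}\Big)-1 .
$$
\end{theorem}

The proof is in Appendix \ref{app:var}. The exponent has no cross terms between levels, however strongly the increments are correlated.

\subsection{Minimax Bounds}

The next three theorems are proved in Appendix \ref{app:main}. We begin with finitely many levels and arbitrary costs.

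\begin{hypA}\label{hyp:fin}
For some $L\geq1$, we have $r_l>0$ and $b_l\geq1$ for $l\leq L$, and $r_l=b_l=0$ for $l>L$.
\end{hypA}

Set $T_0=0$ and $T_k=r_1+\dots+r_k$. Let $\check C$ be the greatest convex minorant on $[0,T_L]$ of the points
$$
(0,0),\ (T_1,C_1),\ \dots,\ (T_L,C_L),
$$
and let $\sigma_l>0$ be its slope on $[T_{l-1},T_l]$. Define
$$
A_\lc=\sum_{l=1}^Lr_l\sqrt{\sigma_l},\qquad A_\br=\sum_{l=1}^L\sqrt{r_lC_l}.
$$
If all the points lie on the minorant, then
\begin{equation}\label{eq:convex}
A_\lc=\sqrt{r_1C_1}+\sum_{l=2}^L\sqrt{r_l(C_l-C_{l-1})}.
\end{equation}

\begin{theorem}\label{theo:exact}
Assume (A\ref{hyp:fin}) and set $\xi=\varepsilon^{1/2}+\sum_{l=1}^Lr_l^{-1/4}$. There is an absolute constant $C$ such that, whenever $\xi\leq1/C$,
$$
(1-C\xi)\frac{A_{\mathsf x}^2}{\varepsilon^2}\leq\COST_{\mathsf x}(\varepsilon)\leq(1+C\xi)\frac{A_{\mathsf x}^2}{\varepsilon^2},
\qquad \mathsf x\in\{\lc,\br\}.
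$$
The upper bounds are attained by the positive unbiased estimator \eqref{eq:est} with exact draws, using a staggered schedule for $\lc$ and a sequential schedule for $\br$.
\end{theorem}

In particular, neither adaptivity nor bias improves the leading term. We turn to geometric hierarchies.

\begin{hypA}\label{hyp:geo}
There are $R\geq1$ and $\alpha,\beta,\zeta>0$ with $2\alpha\geq\beta$ such that, with $h_l=2^{-l}$,
$$
r_l=Rh_l^{\beta/2},\qquad b_l=Rh_l^\alpha,\qquad C_l=h_l^{-\zeta}.
$$
\end{hypA}

These are the assumptions of \cite{djlz} on the densities, with the constant made explicit. Indeed, $\log(Z_l/Z_{l-1})$ lies between the infimum and the supremum of $H_l$, so \eqref{eq:class} and (A\ref{hyp:geo}) give $\|H_l\|_\infty\leq2r_l$. The boundedness and rate assumptions of \cite{djlz} follow. Conversely, those assumptions imply \eqref{eq:class} for some $R$.

\begin{theorem}\label{theo:order}
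Assume (A\ref{hyp:geo}). There are $c,C,\varepsilon_0>0$, depending only on $\alpha,\beta,\zeta$, such that for all $R\geq1$ and $\varepsilon\leq\varepsilon_0$,
$$
c\,\frac{S_L^2}{\varepsilon^2}\leq\COST_\lc(\varepsilon)\leq\COST_\br(\varepsilon)\leq C\,\frac{S_L^2}{\varepsilon^2},
$$
where $L=\max\{l:b_l\geq\varepsilon\}$ and $S_L=\sum_{l=1}^L\sqrt{v_lC_l}$. With kernels satisfying (A\ref{hyp:mix}) in place of exact draws, \eqref{eq:est} with a suitable sequential schedule has relative MSE at most $\varepsilon^2$ for a cost of at most $C\rho^{-1}S_L^2\varepsilon^{-2}$.
\end{theorem}

The intermediate distributions cannot be dispensed with.

\begin{theorem}\label{theo:lev}
If $r_1\geq4$, $b_1\geq1$ and $\varepsilon\leq1/200$, then
$$
\COST_\lev(\varepsilon)\geq C_1\sinh^2(r_1/4)\,\varepsilon^{-2}.
$$
\end{theorem}

\subsection{Cost Analysis}

We write $\asymp$ for equality up to factors that depend only on $\alpha,\beta,\zeta$, and $\asymp_R$ if they may also depend on $R$.

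\begin{corollary}\label{cor:order}
Assume (A\ref{hyp:geo}). Let $\mathsf x\in\{\lc,\br\}$, and let $\varepsilon$ be small enough in terms of $\alpha,\beta,\zeta$.

(i) For fixed $R$,
$$
\COST_{\mathsf x}(\varepsilon)\asymp_R
\begin{cases}
\varepsilon^{-2}, & \text{if }\ \beta>\zeta,\\
\varepsilon^{-2}|\log\varepsilon|^2, & \text{if }\ \beta=\zeta,\\
\varepsilon^{-2-(\zeta-\beta)/\alpha}, & \text{if }\ \beta<\zeta.
\end{cases}
$$

(ii) If $\beta=2\alpha$, then uniformly in $R\geq1$,
$$
\COST_{\mathsf x}(\varepsilon)\asymp
\begin{cases}
R\,\varepsilon^{-2}, & \text{if }\ \beta>2\zeta,\\
R\log^2(2R)\,\varepsilon^{-2}, & \text{if }\ \beta=2\zeta,\\
R^{2\zeta/\beta}\varepsilon^{-2}, & \text{if }\ \zeta<\beta<2\zeta,\\
R^2\varepsilon^{-2}|\log\varepsilon|^2, & \text{if }\ \beta=\zeta,\\
(R/\varepsilon)^{2\zeta/\beta}, & \text{if }\ \beta<\zeta.
\end{cases}
$$
\end{corollary}

\begin{proof}
Let $\ell$ be the first level with $r_\ell<1$. Then $h_\ell\asymp R^{-2/\beta}$ and $\ell\asymp\log(2R)$. The terms of $S_L$ are
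$$
\sqrt{v_lC_l}=R^{1/2}h_l^{(\beta-2\zeta)/4}\quad(l<\ell),\qquad
\sqrt{v_lC_l}=R\,h_l^{(\beta-\zeta)/2}\quad(l\geq\ell).
$$
Part (i) follows from the second formula and $h_L^\alpha\asymp\varepsilon/R$.

In (ii) we have $r_L\asymp\varepsilon$, so $L-\ell\asymp|\log\varepsilon|$. The terms with $l=1$, $l=\ell$ and $l=L$ have orders $R^{1/2}$, $R^{\zeta/\beta}$ and $\varepsilon(R/\varepsilon)^{\zeta/\beta}$. They give the order of $S_L$ in the first, third and fifth cases respectively. If $\beta=2\zeta$, the terms with $l<\ell$ all equal $R^{1/2}$. If $\beta=\zeta$, the terms with $l\geq\ell$ all equal $R$. In these two cases the remaining terms decay geometrically away from $\ell$.
\end{proof}

\begin{corollary}\label{cor:exact}
Assume (A\ref{hyp:geo}) with $\beta=2\alpha\geq2\zeta$ and $\zeta\geq1$. Let $R\to\infty$ and $\varepsilon\to0$, at any relative speed.

(i) If $\beta=2\zeta$, then
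$$
\COST_\br(\varepsilon)\sim\frac{R(\log_2R)^2}{\zeta^2\varepsilon^2},\qquad
\COST_\lc(\varepsilon)\sim(1-2^{-\zeta})\,\frac{R(\log_2R)^2}{\zeta^2\varepsilon^2}.
$$

(ii) If $\beta>2\zeta$, then with $q=2^{(2\zeta-\beta)/4}$,
$$
\COST_\br(\varepsilon)\sim\Big(\frac{q}{1-q}\Big)^2\frac{R}{\varepsilon^2},\qquad
\COST_\lc(\varepsilon)\sim\Big(q+\frac{q^2\sqrt{1-2^{-\zeta}}}{1-q}\Big)^2\frac{R}{\varepsilon^2}.
$$
\end{corollary}

\begin{proof}
Fix a large $r_*\geq1$ and $\tau\in(0,1/2)$. Let $\ell$ now be the last level with $r_\ell\geq r_*$, so that $\ell\sim(2/\beta)\log_2R$. The hierarchies in $\cK$ that are constant from level $\ell$ onwards form a class satisfying (A\ref{hyp:fin}), with $\xi=\varepsilon^{1/2}+\cO(r_*^{-1/4})$. Since $\zeta\geq1$, the numbers $C_1,C_2-C_1,C_3-C_2,\dots$ are non-decreasing, while $r_l$ decreases. Hence \eqref{eq:convex} applies. Taking $q=1$ in case (i), we get
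$$
A_\br=\sqrt R\sum_{l=1}^\ell q^l,\qquad
A_\lc=\sqrt R\Big(q+\sqrt{1-2^{-\zeta}}\sum_{l=2}^\ell q^l\Big).
$$
Theorem \ref{theo:exact} gives the stated lower bounds up to a factor $1-\cO(r_*^{-1/4})-o(1)$.

For the upper bounds, estimate $\gamma_\ell$ by the unbiased estimator of Theorem \ref{theo:exact} with tolerance $(1-2\tau)\varepsilon$. Independently, estimate $\gamma_\infty/\gamma_\ell$ with tolerance $\tau\varepsilon$, using draws from $\br$. The hierarchy $(\kappa_{\ell+l})_{l\geq0}$ satisfies (A\ref{hyp:geo}) with $R$ replaced by $r_\ell\leq2^{\beta/2}r_*$ and with the costs multiplied by $C_\ell\leq R^{2\zeta/\beta}$. By Corollary \ref{cor:order}, the second estimator costs $\cO(R^{2\zeta/\beta}\varepsilon^{-2})$ for fixed $r_*$ and $\tau$. In both cases this is $o(A_{\mathsf x}^2\varepsilon^{-2})$.

Let $X$ and $Y$ be the two estimators divided by their targets. As $\bbE[X]=1$,
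$$
\bbE[(XY-1)^2]=\Var(X)\,\bbE[Y^2]+\bbE[(Y-1)^2]
\leq\big((1-2\tau)^2(1+\tau)^2+\tau^2\big)\varepsilon^2\leq\varepsilon^2 .
$$
Take the limit in $(R,\varepsilon)$, and then let $r_*\to\infty$ and $\tau\to0$.
\end{proof}

\begin{rem}
For the elliptic problem of \cite{djlz}, the rates verified there are $\beta=2\alpha=2$ and $\zeta=1$. The constants in Corollary \ref{cor:exact}(i) are then $1$ for $\br$ and $1/2$ for $\lc$. The lower bounds describe what these rates alone can guarantee. A particular equation may be easier, for instance because of smoothness in $u$. We make no claim about weights that are not log-concave, or about the optimality of the factor $\rho^{-1}$ in Theorem \ref{theo:order}.
\end{rem}

\section{Example}\label{sec:example}

\subsection{Setup}\label{sec:setup}

All the lower bounds use one construction. Let $\nu=\nu_1\otimes\dots\otimes\nu_L$, where $\nu_l$ is a probability measure on $J_l=[-r_l/2,r_l/2]$. Divide $E$ into $N$ intervals of equal length, called cells, and give the cells independent \emph{labels} with law $\nu$. On a cell with label $x=(x_1,\dots,x_L)$, set $H_l=x_l$ for $1\leq l\leq L$. Set $H_0=0$, and $H_l=0$ for $l>L$. We call this the \emph{random hierarchy} with label law $\nu$.

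On such a hierarchy a weight $w$ at level $k$ becomes a positive, continuous, log-concave function $w(x)$ of the label, which depends only on the coordinates $l\leq k$. We write $\nu[w]$ for the probability measure proportional to $w\,d\nu$.

For Theorems \ref{theo:exact} and \ref{theo:order}, the label laws are small perturbations of the product $\mu$ of the truncated Gaussian measures
\begin{equation}\label{eq:gauss}
\mu_l(dx)\propto\exp\Big(-\frac{x^2}{2v_l}-\frac x2\Big)\mathbf 1_{J_l}(x)\,dx .
\end{equation}
For large $r_l$, switching on $H_l$ carries a bump of width $\sqrt{r_l}$ from one end of $J_l$ to the other. No log-concave weight can make the bump wider than this.

\subsection{Verification of Assumptions}\label{sec:verify}

A random hierarchy always has $\osc(H_l)\leq r_l$. Since $\nu$ is a product, the law of large numbers gives $Z_l/Z_{l-1}\to\nu_l(e^x)$ in probability as $N\to\infty$. Suppose that $|\log\nu_l(e^x)|<b_l$ for all $l\leq L$. Then the hierarchy lies in $\cK$ with probability tending to one, and $\gamma_\infty\to\prod_l\nu_l(e^x)$ in probability.

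We use the following result of Brascamp and Lieb \cite[Theorem 5.1]{bl}. If a probability measure on $\bbR^L$ has a log-concave density with respect to a non-degenerate Gaussian measure, then the variance of each linear function is at most its variance under that Gaussian measure.

\begin{lemma}\label{lem:gauss}
The measures \eqref{eq:gauss} have the following properties.
\begin{enumerate}
\item[(i)] $e^x\mu_l(dx)$ is the image of $\mu_l$ under $x\mapsto-x$. Hence $\mu_l(e^x)=1$, and $\mu_l((e^x-1)f)=-2\mu_l(f)$ for bounded odd $f$.
\item[(ii)] $\Var_{\mu[w]}(\sum_la_lx_l)\leq\sum_la_l^2v_l$ for every positive log-concave $w$ and every $a\in\bbR^L$.
\item[(iii)] If $r_l\geq1$ and $Y=x+r_l/2$, then $\mu_l((Y-z)_+^2)\leq r_le^{-z^2/(2r_l)}$ for $z\geq0$. Moreover $\mu_l((e^x-1)x)\geq r_l-2\sqrt{r_l}$.
\item[(iv)] $\mu_l((e^x-1)x)\geq c_0v_l$, where $c_0=e^{-10}/12$.
\end{enumerate}
\end{lemma}

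\begin{proof}
Part (i) is immediate, and (ii) is the result just quoted.

In (iii), $Y$ is the modulus of a $\mathcal N(0,r_l)$ variable, conditioned to be at most $r_l$. The conditioning does not increase the mean of a non-decreasing function. The first bound follows on substituting $Y=y+z$ in the unconditioned integral and using $(y+z)^2\geq y^2+z^2$ for $y\geq0$. The case $z=0$ gives $\mu_l(Y)\leq\sqrt{r_l}$, and (i) gives $\mu_l((e^x-1)x)=r_l-2\mu_l(Y)$.

If $r_l\geq16$, then (iv) follows from (iii). Otherwise write $\mu_l((e^x-1)x)=\int_0^1\Var_t(x)\,dt$, where $\Var_t$ refers to the measure proportional to $e^{tx}\mu_l(dx)$. Its log-density has oscillation at most $r_l^2/(8v_l)+r_l/2\leq10$ on $J_l$. It therefore dominates $e^{-10}$ times the uniform law, and $\Var_t(x)\geq e^{-10}r_l^2/12\geq c_0v_l$.
\end{proof}

\appendix

\section{Proof for Theorem \ref{theo:var}}\label{app:var}

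Set
$$
g_p=\frac{d\pi_{p+1}}{d\pi_p}=\frac{e^{\Delta_p}}{\pi_p(e^{\Delta_p})},\qquad \chi_p=\|g_p-1\|_{L^2(\pi_p)}.
$$
Since $\osc(\Delta_p)\leq\omega$, we have $e^{-\omega}\leq g_p\leq e^\omega$.

\begin{lemma}\label{lem:tel}
$\sum_{p=0}^{n-1}\chi_p^2\leq e^\omega\sum_{l=1}^L\bar v_l/m_l$.
\end{lemma}

\begin{proof}
For $g>0$ we have $(g-1)^2\leq\max\{g,1\}(g-1)\log g$. Thus
$$
\chi_p^2\leq e^\omega\pi_p\big((g_p-1)\log g_p\big)=e^\omega(\pi_{p+1}-\pi_p)(\Delta_p).
$$
Let $i_l=\min I_l$. After exchanging the sums over $p$ and $l$, each level telescopes separately:
$$
\sum_{p=0}^{n-1}(\pi_{p+1}-\pi_p)(\Delta_p)=\sum_{l=1}^L\frac{(\pi_{i_l+m_l}-\pi_{i_l})(H_l)}{m_l}.
$$
Each numerator is at most $r_l$. If $I_l$ meets no other interval, then $\pi_{i_l+m_l}\propto e^{H_l}\pi_{i_l}$. The numerator is then the integral over $t\in[0,1]$ of the variance of $H_l$ under the measure proportional to $e^{tH_l}\pi_{i_l}$, so it is also at most $r_l^2/4$.
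\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:var}]
Let $G_p=\prod_{j<p}g_j(U_j)$, so that $\widehat\gamma_L/\gamma_L=G_n$. By induction and invariance, $\bbE[G_pf(U_p)]=\pi_p(f)$ for $p<n$ and bounded $f$. Hence $\bbE[G_n]=1$.

Define $\nu_p(f)=\bbE[G_p^2f(U_p)]/\bbE[G_p^2]$. Then $\nu_0=\pi_0$ and
$$
\bbE[G_n^2]=\prod_{p=0}^{n-1}\nu_p(g_p^2),\qquad
\nu_{p+1}=\tilde\nu_pM_{p+1},\qquad
\tilde\nu_p=\frac{g_p^2\,\nu_p}{\nu_p(g_p^2)}.
$$
Let $\varphi_p=d\nu_p/d\pi_p$, which exists and is bounded by induction, and let $y_p=\|\varphi_p-1\|_{L^2(\pi_p)}$. The density of $\tilde\nu_p$ with respect to $\pi_{p+1}$ is $\varphi_pg_p/\nu_p(g_p^2)$. Its standard deviation under $\pi_{p+1}$ is at most
$$
e^{2\omega}\|\varphi_pg_p-1\|_{L^2(\pi_{p+1})}\leq e^{5\omega/2}(e^\omega y_p+\chi_p)\leq e^{4\omega}(y_p+\chi_p).
$$
By (A\ref{hyp:mix}), $M_{p+1}=\rho\pi_{p+1}+(1-\rho)M'$ for a $\pi_{p+1}$-invariant kernel $M'$. Such a kernel does not increase the $\chi^2$ distance to $\pi_{p+1}$. Therefore $y_{p+1}\leq\lambda(y_p+\chi_p)$. Since $y_0=0$, we get $y_p\leq\sum_{j=1}^p\lambda^j\chi_{p-j}$, and the Cauchy--Schwarz inequality gives
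$$
\sum_py_p\chi_p\leq\frac{\lambda}{1-\lambda}\sum_p\chi_p^2 .
$$
Finally,
$$
\nu_p(g_p^2)=1+\chi_p^2+\pi_p\big((\varphi_p-1)(g_p^2-1)\big)\leq1+\chi_p^2+2e^\omega y_p\chi_p .
$$
Thus $\log\bbE[G_n^2]\leq e^\omega\frac{1+\lambda}{1-\lambda}\sum_p\chi_p^2$, and Lemma \ref{lem:tel} completes the proof.
\end{proof}

\section{A General Lower Bound}\label{app:lower}

\begin{prop}\label{prop:lower}
Let $\mathsf x\in\{\lev,\br,\lc\}$ and $L\geq1$. For $l\leq L$, let $\mu_l$ be any probability measure on $J_l$ with $\mu_l(e^x)=1$, and let $f_l:J_l\to\bbR$ be non-decreasing. Set
$$
\mu=\bigotimes_l\mu_l,\qquad d_l=\mu_l((e^x-1)f_l),\qquad D=\sum_ld_l,\qquad\Omega=\sum_l\osc(f_l).
$$
Suppose that $D>0$ and that, for every $k\geq1$,
\begin{equation}\label{eq:info}
\Var_{\mu[w]}\Big(\sum_{l\leq\min\{k,L\}}f_l(x_l)\Big)\leq C_k
\end{equation}
for $w=1$ and for every weight $w$ that $\mathsf x$ allows at level $k$. Let $\varepsilon\in(0,1)$, $K>0$ and $\delta=K\varepsilon\Omega/D$. If $e^{2\delta}K\varepsilon<\min_{l\leq L}b_l$, then
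$$
\COST_{\mathsf x}(\varepsilon)\geq\frac{D^2}{\varepsilon^2}\Big(e^{-5\delta}(1-\varepsilon)^2-\frac{10}{K^2}\Big).
$$
The bracket is at least $1/4$ when $K=10$ and $\delta,\varepsilon\leq1/10$.
\end{prop}

\begin{proof}
\noindent\textbf{Step 1: a family of label laws.}
Let $s=K\varepsilon/D$. For $|\theta|\leq s$ define
$$
\mu_l^\theta\propto e^{\theta f_l}\mu_l,\qquad
\mu^\theta=\bigotimes_l\mu_l^\theta,\qquad
F_l(\theta)=\log\mu_l^\theta(e^x),\qquad F=\sum_lF_l .
$$
Since $s\Omega=\delta$, tilting a probability measure by any of the factors $e^{\theta f_l}$, or by a product of distinct ones, multiplies it by a density with values in $[e^{-\delta},e^\delta]$.

We have $F_l(0)=0$ and $F_l'(0)=d_l$. Also $F_l'(\theta)=\int_0^1\Cov_{\theta,t}(f_l,x)\,dt$, where the covariance is taken under the measure proportional to $e^{\theta f_l+tx}\mu_l$. This covariance is half the mean of $(f_l(X)-f_l(X'))(X-X')\geq0$ over independent copies $X,X'$. Consequently
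\begin{equation}\label{eq:deriv}
0\leq e^{-2\delta}d_l\leq F_l'(\theta)\leq e^{2\delta}d_l,\qquad |F_l(\theta)|\leq e^{2\delta}K\varepsilon<b_l .
\end{equation}

\noindent\textbf{Step 2: the limit of infinitely many cells.}
Take an algorithm with relative MSE at most $\varepsilon^2$ and expected cost at most $W<\infty$ on $\cK$. Replace its output by the positive part. If it asks for more than $n$ queries, stop it and output $0$. By Markov's inequality, its relative MSE on $\cK$ is now at most $\varepsilon_n^2=\varepsilon^2+W/(nC_0)$. Take $n$ so large that $\varepsilon_n<1$.

A \emph{transcript} consists of the seed, the points of the successive queries, and their full labels. Fix $\theta$. Let $P_{\theta,N}$ be the law of the transcript on the random hierarchy with $N$ cells and label law $\mu^\theta$. Let $P_\theta$ be its law in the following \emph{limit experiment}. A draw with weight $w$ produces a uniform point and an independent label with law $\mu^\theta[w]$. An evaluation at a new point produces a fresh label with law $\mu^\theta$. A point met before keeps its label. We claim that $P_{\theta,N}\to P_\theta$ in total variation.

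Define $Q_N$ and $Q$ like $P_{\theta,N}$ and $P_\theta$, but with every draw answered as if its weight were $1$. Let $w_j$ and $x^j$ be the requested weight and the label of the $j$-th draw. Let $\hat\mu_N$ be the empirical measure of all $N$ labels. Given these labels, a draw with weight $w$ has Lebesgue density $w(x)/\hat\mu_N(w)$ on a cell with label $x$. Therefore
$$
\frac{dP_\theta}{dQ}=\prod_j\frac{w_j(x^j)}{\mu^\theta(w_j)},\qquad
\frac{dP_{\theta,N}}{dQ_N}=\bbE_{Q_N}\Big[\prod_j\frac{w_j(x^j)}{\hat\mu_N(w_j)}\,\Big|\,\text{transcript}\Big].
$$
Let $\mathcal T_N$ be the set of transcripts in which each drawn point differs from all earlier points, and distinct points lie in distinct cells. The measures $Q_N$ and $Q$ agree on $\mathcal T_N$, and $P_\theta$-almost every transcript lies in $\mathcal T_N$ for all large $N$. Under $Q_N$, given the transcript, the labels of the unvisited cells are independent with law $\mu^\theta$. On $\mathcal T_N$ we thus have
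$$
\frac{dP_{\theta,N}}{dP_\theta}=\bbE\Big[\prod_j\frac{\mu^\theta(w_j)}{\hat\mu_N(w_j)}\Big],
$$
where the weights and at most $n$ labels are fixed by the transcript, and the expectation is over the other labels. By the strong law of large numbers and Fatou's lemma, the lower limit of this ratio is at least $1$. By dominated convergence,
$$
\|P_{\theta,N}-P_\theta\|_{\mathrm{TV}}\leq\int\Big(1-\mathbf 1_{\mathcal T_N}\frac{dP_{\theta,N}}{dP_\theta}\Big)_+dP_\theta\longrightarrow0,
$$
which proves the claim.

By \eqref{eq:deriv} and Section \ref{sec:verify}, the random hierarchy lies in $\cK$ with probability tending to one, and $\gamma_\infty\to e^{F(\theta)}$ in probability. Multiply the squared relative error and the cost by the indicator that the hierarchy lies in $\cK$. The resulting variables converge in distribution, and their means are at most $\varepsilon_n^2$ and $W$. By Fatou's lemma, the limit experiment satisfies
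\begin{equation}\label{eq:limit}
\bbE_\theta\big[(\widehat\gamma e^{-F(\theta)}-1)^2\big]\leq\varepsilon_n^2,\qquad
\bbE_\theta[\text{cost}]\leq W,\qquad|\theta|\leq s .
\end{equation}

\noindent\textbf{Step 3: the information is bounded by the cost.}
In the limit experiment, keep only what the algorithm sees. Let $\Sigma_j$ be the sum of $f_l(x_l)$ over the label coordinates newly revealed by query $j$, with $\Sigma_j=0$ after stopping. Given the past, the unrevealed coordinates of any label are independent with laws $\mu_l^\theta$. This holds because $\mu^\theta$ is a product and a draw reveals every coordinate on which its weight depends. The likelihood ratio with respect to $\theta=0$ is therefore
$$
\Lambda_\theta=\prod_{j=1}^n\frac{e^{\theta\Sigma_j}}{\bbE_0[e^{\theta\Sigma_j}\mid\text{past}]},\qquad\text{with}\qquad
\partial_\theta\log\Lambda_\theta=\sum_{j=1}^n\big(\Sigma_j-\bbE_\theta[\Sigma_j\mid\text{past}]\big).
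$$
Both are bounded for $|\theta|\leq s$.

Suppose that query $j$ has level $k$. At $\theta=0$, the conditional variance of $\Sigma_j$ is at most $C_k$. For a draw this is \eqref{eq:info}. For an evaluation it follows from \eqref{eq:info} with $w=1$, since $\Sigma_j$ is a partial sum of independent terms. A query at level $0$ has $\Sigma_j=0$. For general $\theta$, the density bound of Step 1 makes the conditional variance at most $e^\delta C_k$. The terms of the score are martingale differences, so
\begin{equation}\label{eq:fisher}
\bbE_\theta\big[(\partial_\theta\log\Lambda_\theta)^2\big]\leq e^\delta\,\bbE_\theta[\text{cost}]\leq e^\delta W .
\end{equation}

\noindent\textbf{Step 4: conclusion.}
We use the argument of the van Trees inequality (see \cite{gill}). Give $\theta$ the density $\phi(\theta)=\frac{15}{16s}(1-\theta^2/s^2)^2$ on $[-s,s]$. It vanishes at the endpoints and has $\int(\phi')^2/\phi=10/s^2$. Let $\Psi=\partial_\theta\log(\phi\Lambda_\theta)$, and let $\bbE$ now include the average over $\theta$. The score has mean zero given $\theta$, so \eqref{eq:fisher} gives $\bbE[\Psi^2]\leq e^\delta W+10/s^2$. Integration by parts in $\theta$ gives
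$$
\bbE\big[(\widehat\gamma e^{-F}-1)\Psi\big]=\bbE\big[\widehat\gamma e^{-F}F'\big]\geq e^{-2\delta}D(1-\varepsilon_n),
$$
where we used $\widehat\gamma\geq0$, \eqref{eq:deriv} and \eqref{eq:limit}. By the Cauchy--Schwarz inequality and \eqref{eq:limit},
$$
e^{-4\delta}D^2(1-\varepsilon_n)^2\leq\varepsilon_n^2\big(e^\delta W+10/s^2\big).
$$
Let $n\to\infty$ and substitute $s=K\varepsilon/D$.
\end{proof}

\section{Proofs for Theorems \ref{theo:exact}, \ref{theo:order} and \ref{theo:lev}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{theo:exact}]
The constants in this proof are absolute and $\xi$ is small. In particular $r_l\geq16$ and $v_l=r_l$ for $l\leq L$. Set $a_l=\sqrt{\sigma_l}$ for $\lc$ and $a_l=\sqrt{C_l/r_l}$ for $\br$. In both cases $A:=A_{\mathsf x}=\sum_la_lr_l$.

\noindent\textbf{Upper bounds.}
Define $\tau>0$ by $\exp(\tau e^{2\tau})-1=\varepsilon^2$, so that $\tau=\varepsilon^2(1+\cO(\varepsilon^2))$. Take $m_l=\lceil A/(\tau a_l)\rceil$. Then $\omega\leq\sum_lr_l/m_l\leq\tau$, and Theorem \ref{theo:var} with $\rho=1$ bounds the relative MSE by $\varepsilon^2$.

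For $\br$, the sequential schedule costs $\sum_lC_lm_l=\sum_la_l^2r_lm_l$.

For $\lc$, convexity gives $m_1\geq\dots\geq m_L$, so the staggered schedule is defined. With $m_{L+1}=0$, it costs $\sum_kC_k(m_k-m_{k+1})$. A term is non-zero only if $k=L$ or $\sigma_k<\sigma_{k+1}$, and in either case $C_k=\check C(T_k)$. Summation by parts gives
$$
\sum_{k=1}^L\check C(T_k)(m_k-m_{k+1})=\sum_{l=1}^L\sigma_lr_lm_l=\sum_{l=1}^La_l^2r_lm_l .
$$

Since $A/a_l\geq r_l\geq1$, we have $m_l\leq(1+\tau)A/(\tau a_l)$. In both cases the cost is at most $(1+\tau)A^2/\tau$, as required.

\noindent\textbf{Lower bounds.}
We apply Proposition \ref{prop:lower} to the measures \eqref{eq:gauss}.

For $\lc$, take $f_l(x)=a_lx$. With $k'=\min\{k,L\}$, Lemma \ref{lem:gauss}(ii) bounds the variance in \eqref{eq:info} by
$$
\sum_{l\leq k'}\sigma_lr_l=\check C(T_{k'})\leq C_k .
$$
Lemma \ref{lem:gauss}(iii) gives $d_l\geq(1-2\xi)a_lr_l$.

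For $\br$, let $z_l=r_l^{3/4}$ and let $\psi_l(x)$ be the point of $[-r_l/2+z_l,\,r_l/2-z_l]$ nearest to $x$. Take $f_l=(1+\xi)^{-1/2}a_l\psi_l$. The function $\psi_l$ is odd, non-decreasing and $1$-Lipschitz, and
$$
0\leq\psi_l+r_l/2-z_l\leq(Y-z_l)_+ .
$$
By Lemma \ref{lem:gauss}(i) and (iii),
$$
\Var_{\mu_l}(\psi_l)\leq r_le^{-\sqrt{r_l}/2}\leq r_l^{3/4},\qquad
\mu_l((e^x-1)\psi_l)\geq r_l-2z_l-2\sqrt{r_l}\geq(1-4\xi)r_l .
$$
Let $w$ be $1$ or a bridge weight at level $k$. Then $\mu[w]$ is a product measure. Each factor with $l<k$ is $\mu_l$ or its reflection, and $\psi_l$ has the same variance under both. If $k\leq L$, the variance of $\psi_k$ under the $k$-th factor is at most that of $x_k$, which is at most $r_k$ by Lemma \ref{lem:gauss}(ii). The variance in \eqref{eq:info} is therefore at most
$$
\frac1{1+\xi}\Big(C_k+\sum_{l<k,\ l\leq L}C_lr_l^{-1/4}\Big)\leq C_k .
$$

In both cases $D\geq(1-5\xi)A$ and $\Omega\leq A$. Take $K=\varepsilon^{-1/2}$. Then $\delta\leq2\xi$ and $e^{2\delta}K\varepsilon<1\leq b_l$. The proposition gives
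$$
\COST_{\mathsf x}(\varepsilon)\geq(1-5\xi)^2\big(e^{-10\xi}(1-\varepsilon)^2-10\varepsilon\big)\frac{A^2}{\varepsilon^2}\geq(1-C\xi)\frac{A^2}{\varepsilon^2}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:order}]
Constants here depend only on $\alpha,\beta,\zeta$. Fix an integer $j$ with
$$
2^{-j\alpha}\leq\min\{c_0/100,\ (1-2^{-\alpha})/8\},
$$
and let $\varepsilon_0=2^{-(j+1)\alpha}$. Then $L-j\geq1$. As $v_l$ decreases, $S_{k+1}\leq(1+2^{\zeta/2})S_k$ for $k\geq1$. Hence $S_{L-j}\asymp S_L\asymp S_{L+j}$.

\noindent\textbf{Upper bound.}
Write $S=S_{L+j}$ and use the sequential schedule on the levels $l\leq L+j$ with
$$
m_l=\Big\lceil\frac{100}{\rho}\Big(1+\frac{S}{\varepsilon^2}\sqrt{\frac{v_l}{C_l}}\Big)\Big\rceil .
$$
Since $S\geq\sqrt{v_lC_l}$, we have $m_l\geq100(1+v_l)/\rho\geq100r_l/\rho$. Thus $\omega\leq\rho/100$ and $\lambda\leq e^{-0.96\rho}\leq1-\rho/2$. Also $\sum_lv_l/m_l\leq\rho\varepsilon^2/100$. By Theorem \ref{theo:var}, the relative variance is at most $e^{0.05\varepsilon^2}-1\leq\varepsilon^2/16$. Moreover
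$$
|\log(\gamma_{L+j}/\gamma_\infty)|\leq\sum_{l>L+j}b_l\leq\varepsilon/8 .
$$
The relative MSE is therefore at most $e^{\varepsilon/4}\varepsilon^2/16+(e^{\varepsilon/8}-1)^2\leq\varepsilon^2$.

The cost is at most $101\rho^{-1}(\sum_{l\leq L+j}C_l+\varepsilon^{-2}S^2)$. From $r_L\geq b_L\geq\varepsilon$ we get $v_L\geq\varepsilon^2$. Hence $\sum_{l\leq L+j}C_l\asymp C_L\leq\varepsilon^{-2}S_L^2$. This proves the last assertion of the theorem, and $\rho=1$ gives the bound on $\COST_\br$.

\noindent\textbf{Lower bound.}
Apply Proposition \ref{prop:lower} to the levels $l\leq L-j$, with the measures \eqref{eq:gauss} and
$$
f_l(x)=a_lx,\qquad a_l=\sqrt{(1-2^{-\zeta})C_l/v_l}.
$$
Condition \eqref{eq:info} follows from Lemma \ref{lem:gauss}(ii), because $(1-2^{-\zeta})\sum_{l\leq k}C_l\leq C_k$. Lemma \ref{lem:gauss}(iv) gives $d_l\geq c_0a_lv_l$, and so $D\geq cS_{L-j}$. For the levels in use, $r_l\geq b_l\geq2^{j\alpha}\varepsilon$. With $K=10$ we obtain
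$$
\delta\leq10\varepsilon\max_{l\leq L-j}\frac{r_l}{c_0v_l}\leq\frac{10}{c_0}\max\{\varepsilon,2^{-j\alpha}\}\leq\frac1{10},
$$
and $e^{2\delta}K\varepsilon<13\varepsilon<b_l$. Hence $\COST_\lc(\varepsilon)\geq D^2/(4\varepsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lev}]
Write $r=r_1$ and apply Proposition \ref{prop:lower} with $L=1$. Let $\mu_1$ give the points $\pm r/2$ masses proportional to $e^{\mp r/4}$. Then $e^x\mu_1(dx)$ is the reflection of $\mu_1$, and these two are the only measures $\mu[w]$ that occur for $\lev$. Both have variance $r^2/(4\cosh^2(r/4))$. Thus \eqref{eq:info} holds for
$$
f_1(x)=\frac{2\sqrt{C_1}\cosh(r/4)}{r}\,x .
$$
The mean of $\mu_1$ is $-(r/2)\tanh(r/4)$, so $D=2\sqrt{C_1}\sinh(r/4)$ and $\Omega/D=\coth(r/4)<2$. With $K=10$ we have $\delta\leq1/10$ and $e^{2\delta}K\varepsilon<1\leq b_1$. Hence $\COST_\lev(\varepsilon)\geq D^2/(4\varepsilon^2)$, which is the claim.
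\end{proof}

\end{document}
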